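# A Sharp Comparison of Pointwise and Pairwise Learning for Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much accuracy is lost when a ranking problem is solved by pointwise learning instead of pairwise learning. Existing guarantees either assume a special label model or lose a factor of at least 2. We show that, for every distribution with untied real labels, sorting by a suitable conditional quantile has risk at most
$$C^*=1+\frac{4}{6\,(2^{1/3}+2^{-1/3})-1}=1.3533\ldots$$
times the risk of the true pairwise predictor, even when that predictor is non-transitive. No family of statistics of the conditional label distribution with finite VC-dimension achieves a smaller constant. The key step in the lower bound is a Ramsey argument that forces every such family to behave like a family of quantiles. As an application, we separate two ReLU architectures built on pointwise features. The optimal ratio is $C^*$ for score differences and $1$ for anti-symmetric networks. We also determine the optimal ratio for each number of pointwise learners and prove an oracle inequality for estimated quantiles.

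## 1 Introduction

Ranking is a basic task of pairwise learning. Given two independent examples $(X,Y)$ and $(X',Y')$ with real labels, one predicts from the inputs which label is larger. A pairwise method learns a function $f(x,x')$ of both inputs. A pointwise method regresses $Y$ on $X$ with some loss and sorts the inputs by the fitted values. The second approach is cheaper, since it never forms pairs. However, its predictions are always transitive, while the best pairwise predictor need not be [20].

Zhou, Huang, Feng, Wang and Zhou [21] developed a generalization theory for pairwise learning and applied it to anti-symmetric deep ReLU networks. They observed experimentally that these networks can outperform the score differences $g(x)-g(x')$ of RankNet [5] on non-transitive data. Their theory leaves the size of this advantage undetermined. This suggests the following question.

*For independent labeled examples, by what factor can pairwise learning outperform pointwise learning, and which pointwise losses make the factor smallest?*

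Several special cases are understood. The regression function ranks optimally for binary labels and for regression with symmetric noise [1, 8]. Without such assumptions, a result of Kleinberg and Raghu [13] gives a factor of 3 for the conditional median. Rank aggregation methods produce a random ordering within a factor of 2 [2, 3]. To our knowledge, neither a smaller factor nor a lower bound covering all pointwise losses was known for this sampling model.

In this paper, we answer the question. Our contributions are as follows.

- Some conditional quantile is always within the factor $C^*$ of the true predictor. In particular, non-transitive predictions can lower the best achievable risk by at most $26.2\%$.
- No fixed family of statistics with finite VC-dimension improves on $C^*$. For each $k$, we determine the best ratio for $k$ statistics and show that quantiles achieve it.
- On top of finitely many pointwise features, score-difference networks of any fixed size cannot improve on $C^*$. Anti-symmetric networks on $k$ quantiles achieve $1+O(1/k)$.

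**Organization of the paper.** Section 2 describes the setting. Section 3 states the upper and lower bounds. Section 4 applies them to ReLU networks and to estimated quantiles, and Section 5 concludes. The proofs are in the appendices.

## 2 Learning Setting and Preliminaries

Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$, where $\mathcal X=[0,1]^d$. Let $\rho_x$ be the law of $Y$ given $X=x$, and let $F_x$ be its distribution function. We write $[k]=\{1,\dots,k\}$ and $\operatorname{sgn}0=0$. As in [11, 21], the risk is defined by the hinge loss:
$$\mathcal E(f)=\mathbb E\big(1-\operatorname{sgn}(Y-Y')f(X,X')\big)_+ .$$
Put
$$A(x,x')=\mathbb E[\operatorname{sgn}(Y-Y')\mid X=x,\ X'=x'].$$
If $|f|\le1$, then $\mathcal E(f)=1-\mathbb E[Af]$. Clipping $f$ to $[-1,1]$ does not increase the risk. Hence the true predictor is $f_\rho=\operatorname{sgn}A$, and $\mathcal E(f_\rho)=1-\mathbb E|A|$.

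A *score* is a measurable function $s:\mathcal X\to\mathbb R$. Its risk is that of the ranking rule it induces:
$$\mathcal R(s)=1-\mathbb E\big[A(X,X')\operatorname{sgn}(s(X)-s(X'))\big].$$

**Assumption 1.** The labels have no ties, i.e., $\mathbb P(Y=Y')=0$.

Under this assumption, $\mathcal R(s)/2$ is the misranking probability when tied scores are resolved by a fair coin. Tied labels are treated in Remark 1.

The minimizer of a pointwise risk $\mathbb E\,\phi(s(X),Y)$ depends on $x$ only through $\rho_x$. The next definition therefore covers the target function of every pointwise loss.

**Definition 1 (Worst-case ratio).** A *statistic* is a measurable map $T$ from probability laws on $\mathbb R$ to $\mathbb R$. It induces the score $s_T(x)=T(\rho_x)$. For a family $\mathcal T$ of statistics, set
$$\Gamma(\mathcal T)=\sup_\rho\ \inf_{T\in\mathcal T}\ \frac{\mathcal R(s_T)}{\mathcal E(f_\rho)},$$
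where $\rho$ ranges over the distributions satisfying Assumption 1 and $\mathcal E(f_\rho)>0$.

The family is fixed in advance, but its best member is selected with full knowledge of $\rho$.

*Example 1. Least squares regression.* Both pointwise and pairwise least squares rank by the conditional mean [21], and its ratio is infinite. Let $X$ be uniform on $[0,1]$. Let $Y=X$ with probability $1-\epsilon$, and $Y=-X/\epsilon$ otherwise. Then $A(x,x')=1-2\epsilon$ for $x>x'$, while the conditional mean is $-\epsilon x$. The ratio is $(1-\epsilon)/\epsilon$.

*Example 2. Quantile regression.* For $u\in(0,1)$, the pinball loss $\phi_u(t,y)=(y-t)(u-\mathbf 1_{[y<t]})$ has the target function $Q_u(x)=\inf\{y:F_x(y)\ge u\}$ [14].

**Definition 2 (Capacity).** $V(\mathcal T)$ is the VC-dimension of the class of sets $\{(P,P'):T(P)>T(P')\}$, $T\in\mathcal T$.

Finite families have finite capacity. So do linear combinations of finitely many statistics.

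**Definition 3 (Gap functional).** For $E\subset[0,1]$, the *gaps* of $E$ are the connected components of $(0,1)\setminus\overline E$. We denote the sum of their squared lengths by $G(E)$.

## 3 Main Results

Define
$$a=\frac1{1+4^{1/3}},\qquad B^*=\frac2{(1-a)^2}+\frac1{2a^2}-3=3\big(2^{1/3}+2^{-1/3}\big)-\frac12=5.6608\ldots,$$
so that $C^*=1+2/B^*$. The theorems of this section are proved in Appendix A.

**Theorem 1.** There is an explicit probability measure $\nu$ on $(0,1)$ such that every $\rho$ satisfying Assumption 1 obeys
$$\int\mathcal R(Q_u)\,d\nu(u)\le C^*\,\mathcal E(f_\rho).$$
In particular, $\mathcal R(Q_u)\le C^*\mathcal E(f_\rho)$ for some $u\in(0,1)$.

No smoothness, moment, noise or transitivity condition is required. The proof treats each pair $(x,x')$ separately. For atomless conditional laws, the bound therefore holds under any distribution of input pairs, such as pairs formed within a query, provided the labels are conditionally independent.

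**Remark 1.** If ties occur, let $F$ be the distribution function of $Y$ and let $\xi$ be an independent uniform variable on $[0,1]$. Replace $Y$ by $F(Y-)+\xi\,(F(Y)-F(Y-))$. The new label is uniform, and $A$ is unchanged almost everywhere. Thus *every* $\rho$ admits a score with $\mathcal R(s)\le C^*\mathcal E(f_\rho)$. Here tied pairs contribute $1$ to both risks, as the hinge loss prescribes.

The next theorem shows that other pointwise losses cannot improve the constant.

**Theorem 2.** If $V(\mathcal T)<\infty$, or if $\mathcal T$ is the family of all quantiles, then $\Gamma(\mathcal T)\ge C^*$. This remains true when the supremum is restricted to distributions for which $X$ is uniform, the $\rho_x$ have bounded densities on $[0,1]$, and $f_\rho$ is induced by a score.

The worst case for pointwise learning is therefore already approached by transitive problems.

We now fix the number of learners. Given $\mathbf u\in(0,1)^k$, call $w\in[0,\infty)^k$ *admissible* if
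$$\Big(1+\sum_{j\in J}w_j\Big)\,G(\{u_j:j\in J\})\le1\qquad\text{for all }J\subset[k].\tag{3.1}$$
Let $B(\mathbf u)$ be the maximum of $\sum_jw_j$ over admissible $w$. This is the value of a linear program. Put $C_k=1+2/\sup_{\mathbf u}B(\mathbf u)$.

**Theorem 3.** The following statements hold for every $k\ge1$.

(a) The quantiles with levels $u_1,\dots,u_k$ have worst-case ratio at most $1+2/B(\mathbf u)$.

(b) Every family of at most $k$ statistics has worst-case ratio at least $C_k$.

(c) There are absolute constants $c_1,c_2>0$ such that, with $u_j=(j-\frac12)/k$,
$$C^*+\frac{c_1}k\le C_k\le1+\frac2{B(\mathbf u)}\le C^*+\frac{c_2}k .$$

Theorems 2 and 3 together give
$$\inf_{V(\mathcal T)<\infty}\Gamma(\mathcal T)=C^*.$$
For one learner, $C_1=3$ and the median is optimal. Three learners already improve on the factor 2. The weights $(\frac45,\frac{27}{35},\frac45)$ are admissible for the levels $(\frac13,\frac12,\frac23)$, so $C_3\le153/83<1.85$.

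**Remark 2.** Theorem 2 does not cover arbitrary scores tailored to $\rho$. For those we know only that the optimal constant lies in $[1.17,\,C^*]$.

For the lower estimate we use a variant of Trybuła's example [20]. Let $p=(\sqrt5-1)/2$, let $X$ encode a uniform element $(i,t)$ of $[3]\times[0,1]$, and let $Y=t+Z_i$. Here $Z_1=0$; $Z_2$ equals $-1$ with probability $p$ and $2$ otherwise; and $Z_3$ has the law of $-Z_2$. Each type beats the next one cyclically with probability $p$, and $\mathcal E(f_\rho)=\frac49(1-p)(p+3)$. For any score, the three signs around a cycle sum to at most $1$. Its excess risk is thus at least $\frac49(2p-1)$, and its ratio exceeds $1.17$.

| Work | Ranking method | Factor against $f_\rho$ | Matching lower bound for i.i.d. examples |
|---|---|---|---|
| [13] | Median | $3$ | Not given |
| [2] | Random reference ordering | $2$ | Not given |
| [3] | Quicksort with a pairwise predictor | $2$ | Not given |
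| Ours | Best of $k$ quantiles | $C_k$ | Any $k$ statistics |
| Ours | Best quantile | $1.3533\ldots$ | Any family of finite capacity |

*Table 1: Guarantees without a label model.*

**Comparison with related works.** The closest work is [13]. It shows that a variable with the larger median is at least as large as an independent competitor with probability at least $1/4$, and that no statistic guarantees more. This gives $C_1\le3$. The lower bound there exhibits one bad pair of laws for one statistic. Ours must make most of the risk come from bad pairs under i.i.d. sampling, for a whole family of statistics at once.

The factor 2 in [2, 3] does not require independent labels, whereas our improvement uses independence. The better approximation ratios for rank aggregation in [2, 12] are measured against the best ordering, which can have larger risk than $f_\rho$. The work [7] studies continuous labels when one score is optimal for all label thresholds. The recent work [15] compares pointwise and pairwise losses for reward learning, which is a different objective.

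Our lower bound adapts three known ideas. The use of Ramsey's theorem to force order invariance goes back at least to [16]. Lemma 3 is a version of the classification of invariant orders in Ramsey theory [18] and social choice [6, 9]. Lemma 4(b) is a finite form of the shrinking of indiscernible sequences in model theory [19]. We prove the versions we need.

## 4 Ranking with deep ReLU networks

### 4.1 Score differences and anti-symmetric networks

One may try to improve on selection by combining several pointwise learners. Fix statistics $T_1,\dots,T_k$ and form the feature vector $z(x)=(T_1(\rho_x),\dots,T_k(\rho_x))$. A network is then trained on these features, possibly with a pairwise loss.

The RankNet architecture predicts with $g(z)-g(z')$. The anti-symmetric architecture of [21] predicts with
$$f=\pi(h(z,z'))-\pi(h(z',z)),\tag{4.1}$$
where $\pi$ clips to $[-\frac12,\frac12]$. In both cases $g$ and $h$ are ReLU networks, $z=z(x)$ and $z'=z(x')$. The theorems of this section are proved in Appendix B.

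**Theorem 4.** (a) For any $T_1,\dots,T_k$ and any $U\in\mathbb N$, the scores $g(z(x))$, where $g$ ranges over ReLU networks with at most $U$ units, have worst-case ratio at least $C^*$.

(b) Let $k\ge3$ and $z_j(x)=Q_{(j-1/2)/k}(x)$. Linear maps $g$ then achieve the ratio $C^*+c_2/k$. The class $\mathcal H$ of predictors (4.1) in which $h$ has one hidden layer of $2k^2$ units satisfies
$$\inf_{f\in\mathcal H}\mathcal E(\operatorname{sgn}f)\le\frac{k+2}{k-2}\,\mathcal E(f_\rho)\qquad\text{for every }\rho .$$

Quantiles thus carry enough information to rank almost optimally. The factor $C^*$ is the exact cost of reducing them to one score with a network of bounded size.

The synthetic experiment in [21] draws comparison outcomes directly, without assigning labels to individual examples. Theorem 1 does not restrict the gap in that experiment.

### 4.2 An oracle inequality for estimated quantiles

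Let $\hat s_1,\dots,\hat s_k$ be integrable estimates of $Q_{u_1},\dots,Q_{u_k}$. Denote their excess pinball risks by
$$\Delta_j=\mathbb E\big[\phi_{u_j}(\hat s_j(X),Y)-\phi_{u_j}(Q_{u_j}(X),Y)\big].$$
Let $\hat s$ be the estimate with the smallest empirical ranking risk over all pairs of an independent sample of size $n\ge2$.

**Theorem 5.** Suppose $\mathbb E|Y|<\infty$, every $\rho_x$ has a density bounded by $\kappa$, and $B(\mathbf u)\ge1$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathcal R(\hat s)\le\Big(1+\frac2{B(\mathbf u)}\Big)\mathcal E(f_\rho)+16\Big(2\kappa\sum_{j=1}^k\Delta_j\Big)^{1/2}+2\Big(\frac{2\log(2k/\delta)}{\lfloor n/2\rfloor}\Big)^{1/2}.$$

The theorem applies to any method of quantile regression, including the deep ReLU estimators studied in [17]. Pairs are used only to choose among the $k$ fitted scores. No margin condition on these scores is needed.

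## 5 Conclusion

We determined the worst-case advantage of pairwise learning over pointwise learning for ranking with independent labels. It is $3$ for the best single pointwise loss, and it decreases at the rate $1/k$ to $C^*=1.3533\ldots$ for $k$ losses. Quantile regression is optimal throughout. Score-difference networks of bounded size on pointwise features cannot pass this limit, while anti-symmetric networks can. The optimal constant for unrestricted scores remains open. So does the optimal ratio under a prescribed density bound, since the densities in Theorem 2 may be very large.

## References

[1] S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *J. Mach. Learn. Res.* 15, 2014.

[2] N. Ailon, M. Charikar and A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM* 55, 2008.

[3] N. Ailon and M. Mohri. An efficient reduction of ranking to classification. arXiv:0710.2889.

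[4] P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20, 2019.

[5] C. Burges et al. Learning to rank using gradient descent. *ICML*, 2005.

[6] C. Chambers. Ordinal aggregation and quantiles. *J. Econom. Theory* 137, 2007.

[7] S. Clémençon and M. Achab. Ranking data with continuous labels through oriented recursive partitions. arXiv:1801.05772.

[8] S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36, 2008.

[9] L. Gevers. On interpersonal comparability and social welfare orderings. *Econometrica* 47, 1979.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[11] S. Huang, J. Zhou, H. Feng and D.-X. Zhou. Generalization analysis of pairwise learning for ranking with deep neural networks. *Neural Comput.* 35, 2023.

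[12] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. *STOC*, 2007.

[13] J. Kleinberg and M. Raghu. Team performance with test scores. arXiv:1506.00147.

[14] R. Koenker and G. Bassett. Regression quantiles. *Econometrica* 46, 1978.

[15] J. Lee et al. Pointwise or pairwise: when do pairwise losses help reward learning, provably? arXiv:2609.37209.

[16] S. Moran, M. Snir and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32, 1985.

[17] O. H. M. Padilla, W. Tansey and Y. Chen. Quantile regression with ReLU networks: estimators and minimax rates. *J. Mach. Learn. Res.* 23, 2022.

[18] H. J. Prömel. *Ramsey Theory for Discrete Structures*. Springer, 2013.

[19] P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

[20] S. Trybuła. On the paradox of three random variables. *Zastos. Mat.* 5, 1961.

[21] J. Zhou, S. Huang, H. Feng, P. Wang and D.-X. Zhou. Fine-grained analysis of non-parametric estimation for pairwise learning. *IEEE Trans. Neural Netw. Learn. Syst.*, 2026. arXiv:2305.19640.

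# Appendix

## A Proofs for the main results

### A.1 Proof of Theorem 1

The first lemma shows that a pair misranked at many quantile levels cannot have a strong preference.

**Lemma 1.** Suppose $\mathbb P(Y=Y'\mid x,x')=0$ and $E\subset\{u\in(0,1):Q_u(x)\le Q_u(x')\}$. Then $A(x,x')\le G(E)$.

*Proof.* Write $Y=Q_\xi(x)$ and $Y'=Q_{\xi'}(x')$ with independent uniform $\xi,\xi'$. If $\xi<u<\xi'$ for some $u\in E$, then $Y\le Y'$. If $\xi<\xi'$ and there is no such $u$, then $(\xi,\xi')$ lies inside a gap of $E$. The latter event has probability $G(E)/2$. Therefore $\mathbb P(Y\le Y')\ge(1-G(E))/2$, and $A=1-2\mathbb P(Y\le Y')\le G(E)$. ∎

The second lemma constructs the distribution of the level.

**Lemma 2.** There is a measure $m$ on $(0,1)$ with total mass $B^*$ such that $(1+m(E))\,G(E)\le1$ for every Borel set $E\subset[0,1]$.

*Proof.* Set
$$\alpha=\frac1{4a^4}=11.2045\ldots,\qquad\beta=1+\alpha a^2-(1-a)^{-2}=0.0168\ldots,$$
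so that $1+B^*=2\sqrt\alpha-2\beta$. Define
$$\Phi(s)=\max\{10s^2,\ \alpha s^2-\beta\},\qquad0\le s\le\tfrac12 .$$
Let $m$ be symmetric about $\frac12$, with $m((0,s))=\Phi(s)$ for $s\le\frac12$ and an atom of mass $B^*-2\Phi(\frac12)$ at $\frac12$. This mass is positive because $\Phi(\frac12)=2.7842\ldots$. Since $\Phi$ is convex, the remaining part of $m$ has a density that is nondecreasing on $(0,\frac12)$.

**Step 1.** We show that
$$1+\Phi(s)\le(1-s)^{-2},\qquad0\le s\le\tfrac12 .\tag{A.1}$$
Let $\psi(v)=(1-\sqrt v)^{-2}-1$. Then $\psi'(s^2)=1/(s(1-s)^3)$, so $\psi$ is concave on $[0,\frac1{16}]$ and convex on $[\frac1{16},1)$. As $(1-a)^3=4a^3$, its tangent at $a^2>\frac1{16}$ is $\alpha v-\beta$. This line lies below $\psi$ on $[\frac1{16},1)$ and at $0$. By concavity, it also lies below $\psi$ on $[0,\frac1{16}]$.

The term $10s^2$ attains the maximum in $\Phi$ only when $s^2\le\beta/(\alpha-10)<1/25$. In that range, $10s^2\le2s\le(1-s)^{-2}-1$. This proves (A.1).

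**Step 2.** We show that, for $s,t\ge0$ with $s+t\le1$,
$$\big(1+m([s,1-t])\big)(s^2+t^2)\le1.\tag{A.2}$$
Put $v=s^2+t^2$. We use the inequality $v(2\sqrt c-cv)\le1$, valid for all $c>0$.

If $s,t\le\frac12$, then
$$1+m([s,1-t])=1+B^*-\Phi(s)-\Phi(t)\le2\sqrt\alpha-\alpha v,$$
which gives (A.2). Otherwise we may assume by symmetry that $t>\frac12$. Then
$$1+m([s,1-t])\le1+\Phi(1-t)-10s^2.\tag{A.3}$$
If $t^4\ge1/10$, then (A.1) bounds the right side by $t^{-2}-s^2t^{-4}\le1/v$.

It remains to treat $\frac12<t<10^{-1/4}$. The function $1+\Phi(1-t)+10t^2$ is convex. At $t=10^{-1/4}$ it is at most $2\sqrt{10}$, by (A.1). At $t=\frac12$ it equals $6.284\ldots<2\sqrt{10}$. Hence the right side of (A.3) is at most $2\sqrt{10}-10v$, and (A.2) follows.

**Step 3.** Take finitely many gaps of $E$. Slide those with midpoint at most $\frac12$ to the left, keeping their order, until they are packed against $0$. Pack the others against $1$.

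No move increases the measure of an interval. Indeed, when the midpoint is at most $\frac12$, the density at the right endpoint is at least the density at the left endpoint. Such an interval also cannot acquire the atom by moving left. The other side is symmetric.

The packed intervals fill $(0,s)$ and $(1-t,1)$ for some $s+t\le1$, apart from finitely many points different from $\frac12$. Therefore $m(E)\le m([s,1-t])$. The squared lengths of the chosen gaps sum to at most $s^2+t^2$. We apply (A.2) and let the chosen gaps exhaust all gaps of $E$. ∎

*Proof of Theorem 1.* Let $\nu=m/B^*$. By Assumption 1, Lemma 1 applies to almost every pair $(x,x')$. Fix such a pair, with $A=A(x,x')\ge0$ after exchanging the inputs if necessary. Let $E=\{u:Q_u(x)\le Q_u(x')\}$. The conditional risk of $Q_u$ is at most $1-A+2A\,\mathbf 1_{[u\in E]}$.

Lemmas 1 and 2 give $A\,m(E)\le1-A$. The $\nu$-average of the conditional risk is thus at most
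$$1-A+\frac{2A\,m(E)}{B^*}\le\Big(1+\frac2{B^*}\Big)(1-A).$$
Integrating over $(x,x')$ completes the proof. ∎

### A.2 Proof of Theorem 2

Fix $M\in\mathbb N$. For $n\ge1$, let $I_n=(1-\frac1n,\,1-\frac1{n+1}]$. A *die* is a set $D=\{D_1<\dots<D_M\}$ of positive integers, called its faces. Its law $P_D$ is the equal mixture of the uniform laws on $I_{D_1},\dots,I_{D_M}$. We abbreviate $T(P_D)$ to $T(D)$.

Two finite lists of dice have the same *order type* if an increasing bijection between their unions maps one list onto the other. A set $H\subset\mathbb N$ is *homogeneous* for $T$ if, for dice $D,D'\subset H$, the truth of $T(D)>T(D')$ depends only on the order type of $(D,D')$. We write $H<H'$ if every element of $H$ is smaller than every element of $H'$.

**Lemma 3.** If $H$ is homogeneous for $T$ and $|H|\ge3M$, then one of the following holds for the dice in $H$.

(i) $T$ is constant.

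(ii) For some $j\in[M]$, $D_j>D_j'$ implies $T(D)<T(D')$.

(iii) For some $j\in[M]$, $D_j>D_j'$ implies $T(D)>T(D')$.

*Proof.* For strictly increasing vectors $y,y'\in\mathbb R^M$, write $y\succeq y'$ if $T(D)\ge T(D')$ for dice in $H$ with the order type of $(y,y')$. This relation is well defined and total. It is transitive because the order type of any three vectors occurs in $H$.

For $v\in\mathbb R^M$ and small $\epsilon>0$, the order type of $(y+\epsilon v,y)$ depends only on the signs of the coordinates of $v$. So the set
$$K=\{v:\ y+\epsilon v\succeq y\text{ for small }\epsilon>0\}$$
does not depend on $y$, and it is invariant under multiplying any coordinate by a positive number. By transitivity, $K$ is closed under addition, and hence convex. Dividing the segment from $y'$ to $y$ into sufficiently short steps shows that $y\succeq y'$ if and only if $y-y'\in K$.

If $K=\mathbb R^M$, we obtain (i). Otherwise, by separation, some nonzero linear functional $\langle\theta,\cdot\rangle$ is bounded below on $K$. Choose $j$ with $\theta_j\ne0$. Rescaling the $j$-th coordinate shows that $\theta_jv_j\ge0$ for all $v\in K$. This gives (ii) if $\theta_j<0$, and (iii) if $\theta_j>0$. ∎

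We use Ramsey's theorem in the following form. If the $n$-element subsets of $\mathbb N$ are colored with finitely many colors, then some infinite set has all its $n$-element subsets of one color.

**Lemma 4.** (a) If $\mathcal T$ is finite, some infinite set $H$ is homogeneous for every $T\in\mathcal T$.

(b) If $V=V(\mathcal T)<\infty$, there is an infinite set $H$ with the following property. For any subsets $H_1<\dots<H_r$ of $H$ and any $T\in\mathcal T$, at most $V$ of the $H_i$ are not homogeneous for $T$.

*Proof.* Identify each $n$-element subset of $\mathbb N$ with $[n]$ in increasing order. Each statistic then induces a relation $T(D)>T(D')$ on the dice in $[n]$, and there are finitely many possible relations.

For (a), take $n=2M$ and color each subset by the tuple of relations induced by the members of $\mathcal T$. For (b), take $n=2M(V+1)$ and color it by the set of all induced relations. Let $H$ be an infinite monochromatic set. Any subset of $H$ with fewer than $n$ elements can be padded with larger elements of $H$. This proves (a). In case (b), it shows that $\mathcal T$ realizes the same comparison patterns on any two lists of $V+1$ pairs of dice in $H$ with the same order type.

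Suppose $H_0<\dots<H_V$ all fail to be homogeneous for some $T$. Each $H_i$ contains two pairs of dice $e_i^1,e_i^0$ with the same order type, such that the strict comparison by $T$ holds on $e_i^1$ and fails on $e_i^0$. For every $\sigma\in\{0,1\}^{V+1}$, the statistic $T$ realizes the pattern $\sigma$ on $(e_i^{\sigma_i})_i$. This list has the same order type as $(e_i^1)_i$. Hence $\mathcal T$ realizes every pattern on $(e_i^1)_i$, which contradicts the definition of $V$. ∎

We next construct the hard distributions. For $S\subset[M]$, define
$$E_S=\bigcup_{j\in S}\Big(\frac{j-1}M,\frac jM\Big],\qquad\gamma(S)=G(E_S)-\frac{|S|}{M^2}.$$

**Lemma 5.** Let $S_1,\dots,S_q\subset[M]$ satisfy $\gamma_b:=\gamma(S_b)>0$, and let $\lambda_1,\dots,\lambda_q>0$. Put $\Lambda=\sum_{b=1}^q\lambda_b(1/\gamma_b-1)$. Call $j$ *covered* if $\sum_{b:j\in S_b}\lambda_b\ge1$. Let $N\ge3$, and let $H_1<\dots<H_r$ each have $(q+1)NM$ elements.

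There is a distribution $\rho$ of the kind specified in Theorem 2 with the following property. If, on each of $r'$ of the sets $H_i$, a statistic $T$ satisfies (i), (ii), or (iii) with a covered index, then
$$\frac{\mathcal R(s_T)}{\mathcal E(f_\rho)}\ge1+\frac{r'}r\cdot\frac{2(1-1/N)}{\Lambda+\big(2+\sum_{b=1}^q\lambda_b\big)/N}.\tag{A.4}$$

*Proof.* Add $S_0=\emptyset$, with $\gamma_0=1$ and $\lambda_0=2$. Cut each $H_i$ into $q+1$ consecutive blocks of size $NM$, indexed by $b=0,\dots,q$.

In a block of index $b$, we build dice $D^1,\dots,D^N$. Partition $[M]$ into *pieces*: the singletons of $S_b$, and the maximal runs of consecutive integers outside $S_b$. Going through the pieces in increasing order, give each piece $Z$ the next $N|Z|$ elements of the block. Cut these into $N$ consecutive groups of size $|Z|$. The $p$-th group goes to $D^p$ if $Z$ is a run, and to $D^{N+1-p}$ if $Z\subset S_b$. Then, for $p>p'$,
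$$D^p_j<D^{p'}_j\iff j\in S_b.\tag{A.5}$$

Draw independent labels from $D^p$ and $D^{p'}$, with $p>p'$. Outcomes from different pieces contribute zero to the expected sign, by symmetry. A run $Z$ contributes $|Z|^2/M^2$, and each singleton of $S_b$ contributes $-1/M^2$. Thus $A=\gamma_b$ for this pair. Also, $A=0$ for equal dice, and a die in a later block beats a die in an earlier block with certainty. So $f_\rho$ is induced by a score.

Partition $[0,1]^d$ into slabs, one for each die, and set $\rho_x=P_D$ on the slab of $D$. A die in a block of index $b$ receives volume $N^{-1}\sqrt{\omega\lambda_b/\gamma_b}$, where $\omega$ normalizes the total volume. Both inputs fall in a given block with probability $\omega\lambda_b/\gamma_b$. Given this, they have different dice with probability $1-1/N$. Hence
$$\mathcal E(f_\rho)=r\omega\sum_{b=0}^q\frac{\lambda_b}{\gamma_b}\Big(1-\Big(1-\frac1N\Big)\gamma_b\Big)=r\omega\Big(\Lambda+\frac1N\sum_{b=0}^q\lambda_b\Big).$$

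The excess risk $\mathcal R(s_T)-\mathcal E(f_\rho)$ is the expectation of the nonnegative function $|A|-A\operatorname{sgn}(s_T(x)-s_T(x'))$. We claim that each of the $r'$ sets contributes at least $2\omega(1-1/N)$ to it.

In cases (i) and (ii), $T$ ties or reverses every pair of distinct dice in the block of index $0$. This contributes at least $\omega\lambda_0(1-1/N)$. In case (iii), by (A.5), $T$ reverses every such pair in each block with $j\in S_b$. This contributes $2\omega(1-1/N)\sum_{b:j\in S_b}\lambda_b$. The claim and (A.4) follow. ∎

*Proof of Theorem 2.* Let $S_1$ be the first $\lfloor aM\rfloor$ indices, $S_3$ the last $\lfloor aM\rfloor$ indices, and $S_2$ the rest. With $\lambda_1=\lambda_2=\lambda_3=1$, every index is covered. As $M\to\infty$,
$$\gamma_1,\gamma_3\to(1-a)^2,\qquad\gamma_2\to2a^2,\qquad\Lambda\to B^*.$$

If $V(\mathcal T)<\infty$, choose $H_1<\dots<H_r$ inside the set given by Lemma 4(b). By Lemma 3, the bound (A.4) holds for every $T\in\mathcal T$ with $r'=r-V(\mathcal T)$. Letting $r,N\to\infty$ and then $M\to\infty$ gives $\Gamma(\mathcal T)\ge C^*$.

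The $u$-quantile of $P_D$ lies in $I_{D_j}$ with $j=\lceil uM\rceil$. So every quantile satisfies (iii) on all of $\mathbb N$. For the family of all quantiles, the same argument therefore applies with $r'=r=1$. ∎

### A.3 Proof of Theorem 3

Replacing the midpoints $(j-\frac12)/M$, $j\in S$, by their cells shortens each gap by at most $1/M$. The gap lengths sum to $1$, so
$$G\big(\{(j-\tfrac12)/M:j\in S\}\big)\le G(E_S)+2/M.\tag{A.6}$$

*Part (a).* Repeat the proof of Theorem 1 with $m$ replaced by $\sum_jw_j\delta_{u_j}$ for an optimal admissible $w$. Take $E=\{u_j:Q_{u_j}(x)\le Q_{u_j}(x')\}$, and use (3.1) in place of Lemma 2.

*Part (b).* Let $\mathcal T=\{T_1,\dots,T_k\}$. Fix a large $M$ and take $H$ from Lemma 4(a). If $T_i$ satisfies (iii) on $H$, let $j_i$ be its index. Otherwise put $j_i=1$. Set $u_i=(j_i-\frac12)/M$ and $g_J=G(\{u_i:i\in J\})$. Since there are at most $k+1$ gaps, $g_J\ge1/(k+1)$.

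By linear programming duality, there are numbers $\lambda_J\ge0$, indexed by the nonempty $J\subset[k]$, such that
$$\sum_{J\ni i}\lambda_J\ge1\quad(i\in[k]),\qquad\sum_J\lambda_J\Big(\frac1{g_J}-1\Big)=B(\mathbf u).$$
We may assume $\lambda_J\le1$, since truncation at $1$ preserves feasibility and does not increase the cost.

Apply Lemma 5 with $r=1$, $H_1\subset H$, and the sets $S_J=\{j_i:i\in J\}$ for which $\lambda_J>0$. Every $j_i$ is covered. By (A.6), $\gamma(S_J)\ge g_J-3/M$. Hence $\Lambda\le B(\mathbf u)+O(1/M)$, with a constant depending only on $k$. Letting $N\to\infty$ and then $M\to\infty$ gives $\Gamma(\mathcal T)\ge C_k$.

*Part (c).* Split any $k$ levels according to whether they lie in $(0,a]$, $(a,1-a)$ or $[1-a,1)$. Adding points to a set can only decrease $G$, and $k$ points cut $[0,a]$ into at most $k+1$ intervals. So the three groups have gap functionals at least
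$$(1-a)^2+\frac{a^2}{k+1},\qquad2a^2,\qquad(1-a)^2.$$
Summing the three resulting bounds on the weights in (3.1) gives $B(\mathbf u)\le B^*-c/k$ for an absolute $c>0$. This proves the lower estimate.

For the upper estimate, take $M=k$ and $u_j=(j-\frac12)/k$. Fix $J\subset[k]$ and write $g=G(\{u_j:j\in J\})$. Lemma 2, (A.6) and $1+B^*<7$ give
$$g\,m(E_J)\le1-g+14/k.$$
If $1-g\ge1/48$, the right side is at most $(1-g)(1+672/k)$.

Otherwise, let $(s,1-t)$ be the longest gap. Its length is at least $g$, so $s+t\le1-g<1/48$. Since $E_J\subset[0,2s]\cup[1-2t,1]$ and $\Phi(v)\le12v^2$,
$$m(E_J)\le48(s+t)^2\le1-g.$$

In both cases (3.1) holds for the weights $w_j=m(E_{\{j\}})/(1+672/k)$. Thus $B(\mathbf u)\ge B^*/(1+672/k)$, which completes the proof. ∎

## B Proofs for ranking with deep ReLU networks

*Proof of Theorem 4.* (a) There are finitely many architectures with $k$ inputs and at most $U$ units. For each of them, $g(z)-g(z')$ is computed by a ReLU network of fixed architecture. The positivity sets of such networks have finite VC-dimension [4], and finite unions of classes preserve this property. The statistics $g(T_1,\dots,T_k)$ therefore have finite capacity, and Theorem 2 applies.

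(b) Coordinate projections are linear, so the first claim follows from Theorem 3. For the second, define
$$A_k(x,x')=\frac1{k^2}\sum_{i,j=1}^k\operatorname{sgn}\big(z_i(x)-z_j(x')\big).$$
The distribution function of the uniform law on $z_1(x),\dots,z_k(x)$ is within $1/(2k)$ of $F_x$. Since $\mathbb E[\operatorname{sgn}(y-Y)\mid x]=F_x(y)+F_x(y-)-1$, replacing one label law by its discretization changes the expected sign by at most $1/k$. Thus $|A-A_k|\le2/k$.

The signs of $A$ and $A_k$ agree whenever $|A|>2/k$. On all other pairs, the conditional risk of $\operatorname{sgn}A_k$ is at most $1+2/k$, and that of $f_\rho$ is at least $1-2/k$. Hence
$$\mathcal E(\operatorname{sgn}A_k)\le\frac{k+2}{k-2}\,\mathcal E(f_\rho).$$

Let $\chi(t)=(t+1)_+-(t-1)_+-1$ and $h_\lambda(z,z')=\sum_{i,j}\chi(\lambda(z_i-z_j'))$. This network has $2k^2$ hidden units. For each pair of inputs, $h_\lambda$ equals the integer $k^2A_k$ once $\lambda$ is large. The predictor (4.1) then equals $\operatorname{sgn}A_k$. Dominated convergence completes the proof. ∎

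*Proof of Theorem 5.* Let $e(x)=\max_j|F_x(\hat s_j(x))-u_j|$. The conditional excess pinball risk of a prediction $t$ at level $u$ is
$$\int_{Q_u(x)}^{t}(F_x(y)-u)\,dy\ge\frac1\kappa\int_{Q_u(x)}^{t}(F_x(y)-u)\,dF_x(y)=\frac{(F_x(t)-u)^2}{2\kappa}.$$
Consequently, $\mathbb E\,e(X)\le(2\kappa\sum_j\Delta_j)^{1/2}$.

Fix a pair with $A=A(x,x')\ge0$. Put $e=e(x)$, $e'=e(x')$, $J=\{j:\hat s_j(x)\le\hat s_j(x')\}$ and $g=G(\{u_j:j\in J\})$. The variables $\xi=F_x(Y)$ and $\xi'=F_{x'}(Y')$ are independent and uniform. If $\xi+e<u_j<\xi'-e'$ for some $j\in J$, then
$$Y<\hat s_j(x)\le\hat s_j(x')<Y'.$$
The set of $(t,t')\in[0,1]^2$ with $t<u_j<t'$ for some $j\in J$ has area $(1-g)/2$. The range of $(\xi+e,\xi'-e')$ misses at most $e+e'$ of the unit square. Hence $A\le g+2(e+e')$.

Let $w$ be admissible with total weight $B=B(\mathbf u)$. By (3.1),
$$A\sum_{j\in J}w_j\le1-A+2(1+B)(e+e').$$
Since $B\ge1$, the $w$-weighted average of the conditional risks is at most $(1+2/B)(1-A)+8(e+e')$. Integration gives
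$$\min_j\mathcal R(\hat s_j)\le(1+2/B)\,\mathcal E(f_\rho)+16\,\mathbb E\,e(X).$$

Finally, each empirical ranking risk is a U-statistic of order two with kernel in $[0,2]$. By Hoeffding's inequality [10], it deviates from its mean by more than $t$ with probability at most $2\exp(-\lfloor n/2\rfloor t^2/2)$. Take $t=(2\log(2k/\delta)/\lfloor n/2\rfloor)^{1/2}$. A union bound gives $\mathcal R(\hat s)\le\min_j\mathcal R(\hat s_j)+2t$ with probability at least $1-\delta$. ∎
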